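# The Limits of Reoptimizing the Minimum Steiner Tree in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a Steiner tree in an $n$-point metric can be reoptimized without reading a constant fraction of the distances. Suppose that an optimal tree is given and one terminal is removed. For every fixed $\varepsilon>0$, a deterministic algorithm achieves ratio $19/14+\varepsilon$ in $O(n)$ time. Every ratio below $19/14\approx1.357$ requires $\Omega(n^2)$ distance queries, even with randomization. If instead one edge of the network generating the metric becomes more expensive, the same algorithm is again optimal, up to $\varepsilon$, among algorithms making $o(n^2)$ queries. In this case we place the optimal ratio between $26/19$ and $7/5$. Hence the ratios $1.218$ and $1.279$ of Bilò and Zych cannot be achieved in subquadratic time. The lower bounds need no complexity assumption.

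## 1 Introduction

In reoptimization we know an optimal solution to an instance and must solve a slightly different one. Think of a carefully designed network in which a customer leaves or a link becomes expensive. The old design may help us to find a better new design, or to find one faster. For the Minimum Steiner Tree problem (SMT) the first benefit is well understood. This paper is about the second.

The first algorithms for changing the terminal set had ratio $3/2$ [4], and changes of edge costs were treated in [2]. From a $\sigma$-approximation for SMT, Bilò and Zych [3] obtained ratio $\frac{3\sigma-2}{2\sigma-1}+\varepsilon$ for removing a terminal and $\frac{2\sigma-1}{\sigma}+\varepsilon$ for increasing an edge cost. With $\sigma=\ln4+\varepsilon$ [6], these are $1.218$ and $1.279$. Goyal and Mömke [8] lowered them to $1.204$ and $1.256$, and Bilò [1] gave polynomial-time approximation schemes. The algorithms of [1, 3, 8] read the whole metric, which has $\Theta(n^2)$ entries.

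Chen, Khanna and Tan [7] studied how many entries must be read when no old solution is available. With $k$ terminals, $O(nk)$ queries suffice for ratio $5/3$, and every smaller ratio needs $\Omega(n^2)$. Producing a tree within any constant ratio needs $\Omega(k^2)$ queries, so no subquadratic algorithm achieves a constant ratio when $k=\Theta(n)$. For the related task of estimating the optimal cost, see [7, 10].

We show that an old optimal tree changes this picture, for any number of terminals. After a terminal removal, ratio $19/14+\varepsilon$ is achievable in linear time, and every ratio below $19/14$ needs $\Omega(n^2)$ queries (Theorem 1). After an edge cost increase the complexity also jumps from linear to quadratic at a single ratio (Theorem 2). We do not determine that ratio exactly, but we show that it lies in $[26/19,\,7/5]$. In particular, the second modification is strictly harder than the first.

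Several earlier ideas enter the proofs. Hiding useful vertices among decoys is due to [7]. Exchanging parts of the old and new optima, with an averaging argument, is due to [1]. Cutting the old tree along paths from the removed terminal comes from [3], and replacing a tree by stars goes back to [5, 11]. The main new step is Lemma 7, a sharp inequality for trees whose leaves carry four colours. It matches the nine-terminal example of Lemma 4.

## 2 Preliminaries

A *metric graph* $G$ is a complete graph on a set $V$ of $n$ vertices, with nonnegative edge costs $c$ obeying the triangle inequality. We write $c(H)$ for the total cost of a subgraph or edge set $H$. A *Steiner tree* for a set of terminals is a subtree of $G$ containing them.

**Definition 1.** In both problems below, the task is to output a cheap Steiner tree for $S'$ in $G$.

1. *Terminal Removal.* We are given a metric graph $G$, a terminal set $S$, a minimum Steiner tree $\mathrm{Opt}$ for $S$, and $t\in S$. We put $S'=S\setminus\{t\}$.
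2. *Edge Cost Increase.* We are given a metric graph $G$, a terminal set $S'=S$, an edge $e^*=\{u,v\}$ with old cost $w\in[0,c(e^*)]$, and a tree $\mathrm{Opt}$ containing $e^*$. This tree is a minimum Steiner tree for $S$ when $e^*$ costs $w$ and all other edges have their costs $c$.

The second problem describes a cost increase in an arbitrary network, after passing to the metric closure as in [3, Section 4]. Here $G$ is the closure of the modified network. If the modified edge is not in $\mathrm{Opt}$, then $\mathrm{Opt}$ stays optimal, so this case is omitted. The old distance between $x$ and $y$ is
$$\min\{c(x,y),\ c(x,u)+w+c(v,y),\ c(x,v)+w+c(u,y)\},$$
so access to the old metric would give no extra power.

An algorithm learns a value $c(x,y)$ by a *query*. The rest of the input is explicit. Queries and arithmetic operations take unit time. A randomized $\alpha$-approximation must succeed with probability at least $2/3$, and its queries are counted in the worst case. We denote a minimum Steiner tree for $S'$ by $\mathrm{Opt}'$ and its cost by $\mathrm{opt}'$.

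**Definition 2.** A subgraph is *anchored* if each of its edges has an endpoint in $V(\mathrm{Opt})$. Let $\mathrm{anc}$ be the least cost of an anchored Steiner tree for $S'$. Let $\theta_{\rm rem}$ and $\theta_{\rm inc}$ be the suprema of $\mathrm{anc}/\mathrm{opt}'$ over the instances of the two problems with $\mathrm{opt}'>0$.

A minimum spanning tree of $S'$ is anchored. Hence $\mathrm{anc}\le2\,\mathrm{opt}'$ always holds, and both constants lie in $[1,2]$.

For Terminal Removal put $F=\mathrm{Opt}$ and $R=S$. For Edge Cost Increase put $F=\mathrm{Opt}-e^*$, keeping all vertices, and $R=S\cup\{u,v\}$.

**Remark 1.** After $O(n)$ preprocessing, an algorithm may assume that every vertex of $F$ outside $R$ has degree at least 3, and that it knows a number $L>0$ with
$$\max\{c(F),\mathrm{opt}'\}\le L\le2\,\mathrm{opt}'.$$

*Proof.* Pruning and shortcutting give the degree condition.

For Terminal Removal we may assume that $t$ has degree at least 2, as in [3, Remark 1]. Indeed, if $t$ is a leaf, delete it. The remaining tree is optimal for $S'$ together with the neighbour of $t$. Either that neighbour is in $S'$ and we are done, or it takes the role of $t$. Now $\mathrm{Opt}$ contains two edge-disjoint paths from $t$ to $S'$. Adding the cheaper one to $\mathrm{Opt}'$ gives $c(F)\le\mathrm{opt}'+c(F)/2$. Take $L=c(F)$.

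For Edge Cost Increase, $c(F)\le\mathrm{opt}'$ because the optimum does not decrease. If one tree of $F$ has no terminal, the other is optimal. Otherwise take $L=c(F)+c(s_1,s_2)$ for terminals $s_1,s_2$ in different trees.

In both cases, if $L=0$ we already have a solution of cost zero. ∎

## 3 The SMT Terminal Removal problem

We begin with tools that apply to both modifications. They show that the constants of Definition 2 are exactly the thresholds for subquadratic algorithms. The first adapts the construction of [7].

**Lemma 1.** Suppose that an instance of either problem has $\mathrm{anc}>\alpha\cdot\mathrm{opt}'$, where $\alpha\ge1$. Then every randomized $\alpha$-approximation for that problem makes $\Omega(n^2)$ queries, even on instances with the same terminals and the same tree $\mathrm{Opt}$.

*Proof.* Replace each vertex outside $\mathrm{Opt}$ by a class of at least $N=\Omega(n)$ copies, so that there are $n$ vertices in total. Keep all edges within $V(\mathrm{Opt})$, and join every copy to every vertex of $\mathrm{Opt}$ at the original cost. Let $c^0$ be the metric closure of this graph. Next, choose one *real* copy in each class, uniformly and independently, and join the real copies to each other at the original costs. Let $\tilde c$ be the resulting closure.

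Mapping copies to their originals increases no cost. So $\mathrm{Opt}$ is still an old optimum under both metrics, and every Steiner tree for $S'$ has $c^0$-cost at least $\mathrm{anc}$. Under $\tilde c$ the real copies provide a solution of cost $\mathrm{opt}'$.

The two metrics differ only on pairs of real copies. Indeed, a path that uses an edge between real copies and also an edge of another kind contains a segment $z,x,y$ or its reverse, with $z\in V(\mathrm{Opt})$ and $x,y$ real. This segment can be shortcut to $z,y$.

Fix the random bits of an algorithm making $q$ queries, and run it on $c^0$. Its queries and output edges form at most $q+n$ pairs. With probability at least $1-(q+n)/N^2$, none of them consists of two real copies. In that event the run on $\tilde c$ is identical, and its output costs at least $\mathrm{anc}$. Therefore $(q+n)/N^2\ge2/3$. ∎

For the converse we show that all short edges of the old tree can be kept. The proof is a version of the exchange argument of [1], organized by distance from $R$. We assume Remark 1. Let $1/\gamma\ge2$ be an integer, let $\eta=\gamma\,3^{-1/\gamma}$, and let $F_0$ be the set of edges of $F$ of cost at most $\eta L$.

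**Lemma 2.** There is an edge set $Y$ such that $F_0\cup Y$ connects $S'$ and $c(F_0)+c(Y)\le\mathrm{opt}'+52\gamma L$.

*Proof.* Let $\varphi(x)$ be the distance from $x$ to $R$. Given $r>0$, call a vertex *low* if $\varphi(x)\le r$. Call an edge *low* if its cost is at most $r$ and both its ends are low, and *high* otherwise.

Let $b(r)$ count the pairs consisting of a high edge and a low endpoint of it, summed over $F$ and $\mathrm{Opt}'$. The pair $(\{x,y\},x)$ is counted only if $\varphi(x)\le r<\varphi(x)+c(x,y)$. Hence $\int_0^\infty b(r)\,dr\le4L$. Since $\ln(\gamma/\eta)\ge1/\gamma$, we can fix $r\in[\eta L,\gamma L]$ such that $b=b(r)$ satisfies $rb\le4\gamma L$.

A *cluster* is a component of the graph of all low vertices and low edges of $G$. A *key* vertex is a vertex of $R$ or an endpoint counted by $b$. For $T\in\{F,\mathrm{Opt}'\}$, let $T_{\rm low}$ consist of $R$ and the low vertices and edges of $T$, and let $T_{\rm high}$ be the set of high edges of $T$. The graph $T\cup R$ has at most three components, so $T_{\rm low}$ has at most $b+3$.

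We build an edge set $\Pi_T$ such that $T_{\rm low}\cup\Pi_T$ connects any two key vertices of the same cluster. Suppose that two vertices of $R$ in one cluster are not yet connected. Take a low path between them and replace its inner vertices by nearest vertices of $R$. Consecutive vertices of this sequence are at distance at most $3r$, and some consecutive pair is not connected. Add that edge. This happens at most $b+2$ times. Finally, join each counted endpoint to a nearest vertex of $R$, which lies in its cluster. Thus
$$c(\Pi_T)\le3r(b+2)+rb\le22\gamma L.$$

The low part of either tree can now be replaced by the patched low part of the other. First, $F_{\rm high}\cup\mathrm{Opt}'_{\rm low}\cup\Pi_{\mathrm{Opt}'}$ connects $S$, where for Edge Cost Increase we also include $e^*$. Optimality of $\mathrm{Opt}$ gives
$$c(F_{\rm low})\le c(\mathrm{Opt}'_{\rm low})+22\gamma L.$$
Second, $\mathrm{Opt}'_{\rm high}\cup F_{\rm low}\cup\Pi_F$ connects $S'$, and it therefore costs at most $\mathrm{opt}'+44\gamma L$.

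It remains to add the high edges of $F_0$. Splitting $F_{\rm high}$ at its low vertices gives a forest with at most $b$ leaves, whose inner vertices have degree at least 3. It has at most $2b$ edges. Those in $F_0$ cost at most $2b\eta L\le8\gamma L$ in total. ∎

Call the components of $(V(\mathrm{Opt}),F_0)$ *pieces*. There are at most $m=1/\eta+2$ of them. The algorithm reconnects the pieces by stars that end at a constant number of portals.

> **Algorithm 1** PortalStars
>
> **Input:** an instance of either problem, and $\gamma$.
>
> 1. Apply Remark 1, and compute $F_0$ and the pieces.
> 2. Walk along an Euler tour of each doubled piece. Make the first vertex a portal, and also each vertex reached after walking more than $\gamma L/m$ since the last portal. Let $K$ be the set of portals.
> 3. For each nonempty $X\subseteq K$, find $z\in V$ minimizing $\sum_{x\in X}c(z,x)$, and record the star joining $z$ to $X$.
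> 4. Find the cheapest family of recorded stars that, together with $F_0$, connects $S'$.
>
> **Output:** a spanning tree of the resulting component containing $S'$.

**Lemma 3.** Let $\theta$ be $\theta_{\rm rem}$ or $\theta_{\rm inc}$, according to the problem. For fixed $\gamma$, Algorithm 1 runs in $O(n)$ time and has ratio at most $\theta+216\gamma$.

*Proof.* The tours have total cost at most $2L$, so $|K|\le m+2m/\gamma$. This gives the running time.

Set the costs of $F_0$ to zero and take the metric closure. For Edge Cost Increase, lower $w$ to the resulting cost of $e^*$ if it exceeds that cost. The old cost of $\mathrm{Opt}$ drops by at least $c(F_0)$. Any competing tree can be expanded back at an extra cost of at most $c(F_0)$. So $\mathrm{Opt}$ is still an old optimum, and we have a legal instance. Its new optimum is at most $c(Y)$, with $Y$ from Lemma 2. Hence it has an anchored solution of cost at most $\theta\,c(Y)$.

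Expand the edges of this solution into cheapest paths. By the triangle inequality, their inner vertices can be taken to be endpoints of edges of $F_0$. We get an anchored edge set $Y'$ in $G$ such that $F_0\cup Y'$ connects $S'$ and $c(Y')\le\theta\,c(Y)$.

After contracting the pieces, pruning and shortcutting, we may assume that $Y'$ is a tree whose vertices outside $\mathrm{Opt}$ have degree at least 3. It then has at most $2m$ edges. Move every endpoint in $V(\mathrm{Opt})$ to a nearest portal of its piece. This costs at most $4\gamma L$ and produces a union of stars on portals. The output therefore costs at most
$$c(F_0)+\theta\,c(Y)+4\gamma L\le\theta(\mathrm{opt}'+52\gamma L)+4\gamma L.$$
Now use $\theta\le2$ and $L\le2\,\mathrm{opt}'$. ∎

It remains to compute $\theta_{\rm rem}$. For the example we use partition inequalities (see [9]). Suppose that several partitions of the terminals are given, and let $n_j(X)$ be the number of classes of the $j$-th partition that meet $X$. For $\lambda_j\ge0$, call
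$$p(X)=\sum_j\lambda_j\,(n_j(X)-1)$$
a *price*. Connecting a set $X$ reduces the number of components formed by the classes of the $j$-th partition by at most $n_j(X)-1$. Hence, if a family of sets connects all terminals, its total price is at least the price of the whole terminal set.

**Lemma 4.** Some instance of Terminal Removal with $|S|=9$ has $\mathrm{opt}'\le14$ and $\mathrm{anc}\ge19$.

*Proof.* Take two copies $T$ and $H$ of the complete binary tree of depth 3, and identify corresponding leaves. These eight leaves form $S'$. All edges of $H$ cost 1. The edges of $T$ cost $1$, $\frac32$ and $\frac52$, listed from the leaves upwards. Let $G$ be the metric closure, let $t$ be the root of $T$, and let $\mathrm{Opt}=T$. The trees $T$ and $H$ cost 19 and 14, so $\mathrm{opt}'\le14$.

For $X\subseteq S'$, let $n_0,n_1,n_2$ count the leaves, sibling pairs and quadruples of the binary tree that meet $X$. Put
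$$p_{\rm old}=(n_0-1)+\tfrac32(n_1-1)+\tfrac52(n_2-1),\qquad p_{\rm new}=2(n_0-1)+(n_1-1)+2(n_2-1).$$
For $|X|\ge2$, the costs of the subtrees spanning $X$ and the prices of $X$ are as follows.

| Position of $X$ | in $T$ | in $H$ | $p_{\rm old}$ | $p_{\rm new}$ |
|---|---|---|---|---|
| one pair | $2$ | $2$ | $1$ | $2$ |
| both pairs of one quadruple | $n_0+3$ | $n_0+2$ | $n_0+\frac12$ | $2n_0-1$ |
| both quadruples | $n_0+\frac32n_1+5$ | $n_0+n_1+2$ | $n_0+\frac32n_1$ | $2n_0+n_1-1$ |

Since $n_0\le2n_1\le8$, both subtrees cost at least $p_{\rm old}$, and the subtree of $T$ costs at least $p_{\rm new}$.

*The tree $T$ is optimal for $S$.* Add $\{t\}$ as a class to all three partitions. The subtree of $T$ spanning $X\cup\{t\}$ costs exactly $p_{\rm old}(X\cup\{t\})$. Every Steiner tree for $S$ expands into subtrees of $T$ and of $H$, so it costs at least $p_{\rm old}(S)=19$.

*Anchored trees cost at least 19.* Expand each anchored edge into a cheapest path. Such a path consists of edges of $T$, paths of $H$ between terminals, and possibly one final path of $H$ from a terminal to an inner vertex of $H$. So an anchored tree decomposes into subtrees of $T$ and stars. Each star joins an inner vertex of $H$ to some terminals, and pays separately for the distance in $H$ to each.

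We check that every star costs at least its price $p_{\rm new}$. Insert its terminals in order of distance from the centre. The first adds 0 to the price. A later one adds 5 if it opens a new quadruple, otherwise 3 if it opens a new pair, and otherwise 2.

- If the centre is the parent of a pair, the distances are 1, 3 and 5. The increment exceeds the distance only for a second terminal at distance 1, and then by 1. The first terminal costs at least 1.
- If the centre is a child of the root, the distances are 2 and 4. An excess of 1 occurs at most once at each distance. The first terminal costs at least 2.
- If the centre is the root, all distances are 3. An excess occurs at most once and equals 2. The first terminal costs 3.

In each case the first terminal pays for the excess. Hence $\mathrm{anc}\ge p_{\rm new}(S')=19$. ∎

We now prove that no instance is worse. We will compare six anchored solutions: the old tree, a solution built from stars alone, and four solutions that each rebuild one quarter of the old tree from stars. The difficulty is that the terminals of the four quarters may be interleaved arbitrarily in $\mathrm{Opt}'$.

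Let $B$ be a tree with nonnegative edge costs whose inner vertices have degree 3. Its leaves are called terminals. In Lemmas 5–7, distances are measured in $B$. A *star* has a centre in $B$ and a set of members, and its cost is the sum of the distances from the centre to the members. A family of stars *connects* two members if a chain of stars with overlapping member sets joins them.

**Definition 3.** For an edge $\{o,v\}$ of $B$, the *branch* $U$ with *top* $o$ consists of this edge, called its *stem*, and everything on the side of $v$. Its terminals are its leaves other than $o$. A star family on these terminals is *open* if $o$ is added as a member to exactly one star containing a terminal. We define:

- $h(U)$, the distance from $o$ to a nearest terminal of $U$;
- $A(U)$, the least cost of an open family connecting the terminals of $U$;
- $P(U)$, the least cost of a family connecting the terminals of $U$, plus $h(U)$.

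Clearly $A\le P$. We can *prolong* an open family to a terminal $s$ by replacing the member $o$ with $s$. This costs at most $\mathrm{dist}(o,s)$.

If $v$ is an inner vertex, $U$ has two sub-branches $U',U''$ with top $v$, whose quantities we mark by primes. A stem of cost $\ell$ adds at most $\ell$ to each of $h,A,P$. If the stem costs zero, then $h=\min\{h',h''\}$ and
$$P\le A'+P''+h,\quad P\le P'+A''+h,\quad A\le P'+P'',\quad A\le A'+A''+h.\tag{1}$$
For the first two bounds, prolong the open family to a nearest terminal of the other sub-branch. For the third, add a star centred at $v$. For the fourth, say $h=h''$, prolong the family of $U'$ into $U''$ and leave that of $U''$ open.

The first inequality of the next lemma is a form of the classical $5/3$ bound [11].

**Lemma 5.** For every branch $U$ and every terminal $s$ of $U$,
$$A+2P+2\,\mathrm{dist}(o,s)\le5c(U)\qquad\text{and}\qquad6A+15P+15h\le36c(U).$$

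*Proof.* For a single terminal, $A=P=h=c(U)$. Otherwise we use induction. The stem contributes at least as much to the right sides as to the left, so assume that it costs zero. The first three bounds of (1) give
$$A+2P\le(A'+2P')+(A''+2P'')+2h.$$
If $s$ is in $U'$, use $h\le h''$ and apply induction to $s$ and to a nearest terminal of $U''$. The same three bounds, with weights $\frac{15}2,\frac{15}2,6$, give
$$6A+15P+15h\le\tfrac{15}2(A'+A'')+\tfrac{27}2(P'+P'')+30h.$$
The second claim follows from $A'\le P'$, $A''\le P''$ and $2h\le h'+h''$. ∎

Write $Q_p=pP+(16-p)A$. Lemma 5 and $A\le P$ imply
$$Q_{12}+5A+15h\le36c(U),\qquad Q_{10}+5P+15h\le36c(U).\tag{2}$$
Suppose that the stem costs zero and that $z=(p'+p''-p)/2$ satisfies $0\le z\le\min\{p',p'',16-p\}$. Adding the bounds of (1) with weights $p''-z$, $p'-z$, $z$ and $16-p-z$ gives
$$Q_p\le Q'_{p'}+Q''_{p''}+(16-z)h.\tag{3}$$

Now let the terminals be coloured. A branch is *pure* if all its terminals have one colour, and *mixed* otherwise.

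**Definition 4.** Let $U$ be mixed. A *$k$-family* in $U$ is a star family on its terminals that connects every terminal of colour $k$ to some terminal of another colour. Let $N_k$ be the least cost of a $k$-family, and $A_k$ the least cost of an open one. For a set $I$ of colours occurring in $U$, put
$$W_I=\sum_{k\in I}A_k+\sum_{k\notin I}N_k.$$
Let $h_i$ be the distance from the top to a nearest terminal of colour $i$ in $U$.

**Lemma 6.** Let $U$ be a mixed branch. Then:

1. $Q_8+5W_\emptyset+12h\le36c(U)$.
2. $Q_{10}+5W_{\{i\}}+5h+5h_i\le36c(U)$ for every colour $i$ occurring in $U$.
3. $Q_8+5W_{\{i,j\}}+10h_i\le36c(U)$ if the colours of $U$ are exactly $i$ and $j$.

*Proof.* Write the left sides as $Q_p+5W_I+fh+gh_i$. We prove the three statements together by induction. A stem of cost $\ell$ contributes at most $28\ell$, $31\ell$ and $36\ell$, respectively, so assume that it costs zero. Every bound on $Q_p$ below is an instance of (3).

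*Case 1: both sub-branches are pure.* In statements 2 and 3, let $U'$ be the one of colour $i$. For the colour $k$ of $U'$, prolongation gives $N_k\le A'+h''$, and a star centred at $v$ gives $A_k\le P'+h''$. Symmetric bounds hold for $U''$. For the three statements we use, respectively,
$$Q_8\le Q'_{12}+Q''_{12}+8h,\qquad Q_{10}\le Q'_{10}+Q''_{12}+10h,\qquad Q_8\le Q'_{10}+Q''_{10}+10h.$$
The distance terms then total
$$20h+5h'+5h'',\qquad15h+10h'+5h'',\qquad10h+15h'+5h''.$$
Each is at most $15h'+15h''$. Apply (2) to both sub-branches.

*Case 2: both are mixed.* Name them so that $U'$ contains the colours of $I$. Then $W_I\le W'_I+W''_\emptyset$ and $Q_p\le Q'_p+Q''_8+12h''$. Also $fh+gh_i\le fh'+gh'_i$. Apply the statement being proved to $U'$, and statement 1 to $U''$.

*Case 3: $U'$ is mixed and contains the colours of $I$, and $U''$ is pure of colour $k$.* Use $Q_p\le Q'_p+Q''_{12}+10h''$.

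In statements 1 and 2, prolong the open family of $U''$ to a nearest terminal of $U'$. That terminal has a colour other than $k$, or is connected to one by the $k$-family of $U'$. So $W_I\le W'_I+A''+h'$. Since $f\ge5$, we also have $fh\le(f-5)h'+5h''$.

In statement 3 we have $k\in I$. Prolong the open $k$-family of $U'$ into $U''$, and leave the family of $U''$ open. This gives $W_I\le W'_I+A''+h''$.

In all three statements the left side is thus at most
$$(Q'_p+5W'_I+fh'+gh'_i)+(Q''_{12}+5A''+15h''),$$
and we apply induction and (2).

*Case 4: $I=\{i\}$, $U'$ is mixed without colour $i$, and $U''$ is pure of colour $i$.* A star centred at $v$ gives $W_{\{i\}}\le W'_\emptyset+P''+h'$. Use $Q_{10}\le Q'_8+Q''_{10}+12h$. The distance terms total
$$17h+5h'+5h''\le12h'+15h''.$$
Apply statement 1 to $U'$ and (2) to $U''$.

These cases are exhaustive, because in statement 3 every mixed sub-branch contains both colours. ∎

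Suppose that the colours are $1,2,3,4$ and that all of them occur. Call 1 and 2 *partners*, and likewise 3 and 4. For a colour $k$, the terminals of the other colours form two *$k$-groups*: those of the partner of $k$, and those of the remaining two colours. Let $Z_k$ be the least cost of a star family that connects all terminals when each $k$-group is regarded as already connected. Let $Z_0$ be the least cost of a star family that connects all terminals without help.

**Lemma 7.** $\;16Z_0+5(Z_1+Z_2+Z_3+Z_4)\le36\,c(B)$.

*Proof.* We first find an inner vertex $r$ and names $a,b,x,y$ for the four colours, such that the three branches $U,U_x,U_y$ with top $r$ satisfy the following conditions.

- The colours of $U$ are exactly $a$ and $b$.
- Colour $x$ occurs in $U_x$, and colour $y$ occurs in $U_y$.
- If $a$ and $b$ are partners, then $U_x$ has no colours other than $x$ and $y$.

Take an inclusion-minimal branch with at least three colours, and let $r$ be the top of its two sub-branches. Each of them has at most two colours.

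Suppose that together they have three colours. Let $U$ be one with two colours, non-partners if possible, and let $U_x$ be the other. The fourth colour occurs in the third branch at $r$. If $a,b$ are partners, then $U_x$ is pure, since otherwise we would have preferred it to $U$.

Suppose instead that together they have four colours. Let $y$ be any colour of the third branch, let $U_x$ be the sub-branch containing $y$, and let $x$ be its other colour. In both cases the conditions hold.

Apply Lemma 6(3) to $U$, taking for $i$ the colour with the larger $h_i$. To each of $U_x,U_y$, apply Lemma 6(2) if it is mixed, and the second inequality of (2) if it is pure. Adding these gives
$$36c(B)\ge Q_8(U)+Q_{10}(U_x)+Q_{10}(U_y)+5W+5M.\tag{4}$$
Here $W$ is the sum of $W_{\{a,b\}}(U)$ and, for $k\in\{x,y\}$, of $W_{\{k\}}(U_k)$ or $P(U_k)$, according as $U_k$ is mixed or pure. The term $M$ pays for the following *stock* of paths from $r$ to terminals:

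- two paths into $U$, each ending in whichever of the colours $a,b$ we choose;
- for a mixed $U_k$, one path ending in colour $k$ and one further path into $U_k$;
- for a pure $U_k$, three paths ending in colour $k$.

If $\mu$ of the branches are pure, the stock has $6+\mu$ paths. We use $4+\mu$ of them for $Z_1,\dots,Z_4$ and the other two for $Z_0$.

Fix a colour $k$ and take all the $k$-families paid for in $W$. Every terminal is now connected to a $k$-group, except for the terminals of a pure branch $U_k$. If there is no such branch, one of the families is open at $r$. We finish by prolonging it, along one stock path, to the other $k$-group. If $U_k$ is pure, then $P(U_k)$ pays for connecting its terminals and for a path from $r$ to one of them. We finish with a star centred at $r$, using two stock paths whose ends are connected to the two $k$-groups. We must check that the stock meets all these demands at once.

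*Suppose that $a,b$ are not partners.* Name them so that $a$ is the partner of $x$, and $b$ of $y$. The open $a$-family is attached to colour $b$, so $a$ takes the path to colour $x$. Likewise $b$ takes the path to colour $y$. The branch $U$ meets both $x$-groups. If $U_x$ is mixed, one path into $U$ therefore suffices for $x$. If $U_x$ is pure, $x$ takes a further path into $U_y$, whose end is connected to some $x$-group, and a path into $U$ that reaches the other group. Colour $y$ is treated symmetrically.

*Suppose that $a,b$ are partners.* Each of them needs a path ending in colour $x$ or $y$. Colour $x$ needs at most a path into $U$ and a path to colour $y$. Colour $y$ needs at most a path into $U$ and a path to colour $x$. If $U_x$ is pure, its three paths serve $a$, $b$ and $y$, and the path to colour $y$ in $U_y$ serves $x$. If $U_x$ is mixed, the open $x$-family is already attached to colour $y$, so $x$ needs only its path into $U$. Then the path to colour $x$ serves $y$, the further path into $U_x$ serves $a$, and the path to colour $y$ in $U_y$ serves $b$.

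Two stock paths are left. Each has length at least $h_r$, the distance from $r$ to a nearest terminal. Therefore
$$Z_1+Z_2+Z_3+Z_4+2h_r\le W+M.\tag{5}$$

Finally, a star centred at $r$ gives $Z_0\le P(U)+P(U_x)+P(U_y)$. For any ordering $U_1,U_2,U_3$ of the three branches we also have
$$Z_0\le P(U_1)+A(U_2)+A(U_3)+h_r.$$
To see this, assume by symmetry that a terminal nearest to $r$ lies outside $U_3$. Prolong the family of $U_3$ to it, and prolong that of $U_2$ to a nearest terminal of $U_1$. Give weight 6 to the first bound on $Z_0$, and weights $2,4,4$ to the second with $U_1=U,U_x,U_y$. This yields
$$16Z_0\le Q_8(U)+Q_{10}(U_x)+Q_{10}(U_y)+10h_r.$$
Together with (4) and (5), this proves the lemma. ∎

**Lemma 8.** Every instance of Terminal Removal satisfies $\mathrm{anc}\le\frac{19}{14}\,\mathrm{opt}'$.

*Proof.* Assume $|S'|\ge2$. Let $T$ be the minimal subtree of $\mathrm{Opt}$ containing $S'$, rooted at its vertex $\rho$ closest to $t$ along $\mathrm{Opt}$. For $s\in S'$, the tree $\mathrm{Opt}'$ together with the path of $\mathrm{Opt}$ from $t$ to $s$ connects $S$. Comparing with $\mathrm{Opt}$ and cancelling the path from $t$ to $\rho$, we get
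$$c(T)\le\mathrm{opt}'+\mathrm{dist}_T(\rho,s).\tag{6}$$

Merge paths into single edges and add copies of vertices joined by zero-cost edges. In this way we may regard $T$ as a rooted tree in which every inner vertex has two children, every leaf has depth at least 2, and the leaves are the terminals of $S'$, possibly repeated. Let $T_1,\dots,T_4$ be the subtrees rooted at depth 2, with $T_1,T_2$ sharing a parent. Give colour $k$ to the leaves of $T_k$.

The same operations turn $\mathrm{Opt}'$ into a tree $B$ of cost $\mathrm{opt}'$, with inner degrees 3 and the same leaves as $T$. By the triangle inequality, a star family on the terminals of $B$ yields an anchored subgraph of $G$ of no greater cost. In particular, $\mathrm{anc}\le Z_0$.

Let $D_k$ consist of $T_k$, the two edges below the parent of its root, and the two edges at $\rho$. Each $k$-group stays connected in $T-D_k$. Hence
$$\mathrm{anc}\le c(T)-c(D_k)+Z_k\quad(k=1,\dots,4),\qquad\mathrm{anc}\le c(T).\tag{7}$$

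Let $s_k$ be a leaf of $T_k$ nearest to its root. Its distance from that root is at most $c(T_k)/2$, because $T_k$ is a single vertex or has two edge-disjoint root-to-leaf paths. Each edge at $\rho$ lies on two of the four paths from $\rho$ to the $s_k$, and in all four sets $D_k$. Each edge of the next level lies on one path and in two sets. So $\sum_k\mathrm{dist}_T(\rho,s_k)\le\frac12\sum_kc(D_k)$, and (6) gives
$$8c(T)\le8\,\mathrm{opt}'+\sum_kc(D_k).$$
Adding the first four bounds of (7) and four times the last, we obtain $8\,\mathrm{anc}\le8\,\mathrm{opt}'+\sum_{k=1}^4Z_k$. By Lemma 7,
$$56\,\mathrm{anc}\le40\,\mathrm{opt}'+5\sum_{k=1}^4Z_k+16Z_0\le76\,\mathrm{opt}'.\qquad∎$$

We can now state the main result.

**Theorem 1.** For every fixed $\varepsilon>0$, Terminal Removal has a deterministic $(19/14+\varepsilon)$-approximation running in $O(n)$ time. For every $\alpha$ with $1\le\alpha<19/14$, every randomized $\alpha$-approximation makes $\Omega(n^2)$ queries, even when $|S|=9$.

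*Proof.* Lemmas 4 and 8 give $\theta_{\rm rem}=19/14$. Apply Lemma 3 with $\gamma\le\varepsilon/216$, and apply Lemma 1 to the instance of Lemma 4. ∎

## 4 Edge Cost Increase

Lemmas 1 and 3 already show that $\theta_{\rm inc}$ is the threshold for this modification. We now bound it from both sides.

**Lemma 9.** Some instance of Edge Cost Increase with 16 terminals has $\mathrm{opt}'\le38$ and $\mathrm{anc}\ge52$.

*Proof.* Take two disjoint copies of the network $T\cup H$ of Lemma 4, with the sixteen leaves as terminals. Join the roots of the copies of $H$ by an edge of cost 10. Join the roots of the copies of $T$ by the edge $e^*$, whose cost rises from 0 to 100. After the increase, $e^*$ lies on no cheapest path. Let $G$ be the closure of the modified network, and let $\mathrm{Opt}$ consist of $e^*$ and both copies of $T$. Its old cost is 38. The copies of $H$ and the edge between them give $\mathrm{opt}'\le38$.

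Let $n_3(X)$ be the number of copies met by $X$. Add $5(n_3-1)$ to $p_{\rm old}$ and $9(n_3-1)$ to $p_{\rm new}$. Then $p_{\rm old}(S)=38$ and $p_{\rm new}(S)=52$. Sets within one copy keep their prices.

A set meeting both copies has $p_{\rm old}=n_0+\frac32n_1+\frac52n_2$. This equals the old cost of its subtree in $\mathrm{Opt}$. Its subtree through the edge of cost 10 costs $n_0+n_1+n_2+10$, which is no less because $n_1\le8$ and $n_2\le4$. So $\mathrm{Opt}$ is an old optimum.

As before, an anchored tree decomposes into subtrees of the copies of $T$ and stars centred at inner vertices of the copies of $H$. We repeat the insertion argument for stars. A terminal in the copy not containing the centre is at distance 15, 14 or 13, for the three types of centre, and it adds at most 14 to the price. A new excess therefore arises only when the centre is a root, and it equals 1 and occurs at most once. The total excess there is at most 3, which the first terminal still pays for. Hence $\mathrm{anc}\ge52$. ∎

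**Lemma 10.** Every instance of Edge Cost Increase satisfies $\mathrm{anc}\le\frac75\,\mathrm{opt}'$.

*Proof.* The forest $F=\mathrm{Opt}-e^*$ is anchored and costs at most $\mathrm{opt}'$. If one of its trees has no terminal, we are done. Otherwise choose terminals $s_1,s_2$ in different trees. Turn $\mathrm{Opt}'$ into a tree $B$ as in Lemma 8, and let $D=\mathrm{dist}_B(s_1,s_2)$. Adding $\{s_1,s_2\}$ to $F$ gives $\mathrm{anc}\le\mathrm{opt}'+D$.

Now view all of $B$ as a branch with top $s_1$. Lemma 5 gives
$$3\,\mathrm{anc}\le3A\le A+2P\le5\,\mathrm{opt}'-2D.$$
Adding twice the first bound yields $5\,\mathrm{anc}\le7\,\mathrm{opt}'$. ∎

**Theorem 2.** We have $26/19\le\theta_{\rm inc}\le7/5$. For every fixed $\varepsilon>0$, Edge Cost Increase has a deterministic $(\theta_{\rm inc}+\varepsilon)$-approximation running in $O(n)$ time. For every fixed $\alpha$ with $1\le\alpha<\theta_{\rm inc}$, every randomized $\alpha$-approximation makes $\Omega(n^2)$ queries. If $\alpha<26/19$, this holds already for 16 terminals.

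*Proof.* Lemmas 9 and 10 give the bounds on $\theta_{\rm inc}$. The algorithm comes from Lemma 3. For the lower bound, apply Lemma 1 to an instance with $\mathrm{anc}>\alpha\cdot\mathrm{opt}'$. Such an instance exists by Definition 2, and Lemma 9 provides one when $\alpha<26/19$. ∎

## 5 Concluding remarks

Table 1 compares our bounds with those known in polynomial time.

| Modification | Bilò–Zych [3] | Bilò [1] | Achievable in $O(n)$ time | Lower bound with $o(n^2)$ queries |
|---|---|---|---|---|
| Terminal removal | $1.218$ | $1+\varepsilon$ | $19/14+\varepsilon$ | $19/14\approx1.357$ |
| Edge cost increase | $1.279$ | $1+\varepsilon$ | $\theta_{\rm inc}+\varepsilon\le1.4+\varepsilon$ | $\theta_{\rm inc}\ge26/19\approx1.368$ |

*Table 1. Approximation ratios when an optimal old tree is given.*

The value $7/5$ is the formula $\frac{2\sigma-1}{\sigma}$ of [3] at $\sigma=5/3$. The formula for terminal removal would give $9/7$ at this $\sigma$, and Theorem 1 shows that this is unattainable in subquadratic time.

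The exact value of $\theta_{\rm inc}$ remains open. Determining it is a purely combinatorial problem, since Algorithm 1 approaches it whatever it is. We have also made no attempt to control the dependence on $\varepsilon$, which for Algorithm 1 as written is triply exponential in $1/\varepsilon$.
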